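\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,geometry,algorithm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\ii}[1]{\llbracket #1\rrbracket}

\title{\textbf{How Many Observations Must Be Discarded for Post Hoc Inference after Change-Point Detection?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many observations must be discarded so that estimated segments of a time series can be analysed as if they had been fixed in advance, up to an error $\alpha_0$ on the level of every test. For $n$ independent observations, a well-separated change from $P$ to $Q$ costs
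\[
(1+o(1))\,\frac{\log\min(n,\alpha_0^{-2})}{C(P,Q)}
\]
observations, where $C(P,Q)$ is the Shannon capacity of the channel with output laws $P$ and $Q$. One procedure attains this value without knowing the distributions or the number of change-points. Its bias guarantee holds for every $n$, with no localization or spacing assumption. No procedure with this guarantee does better, even if it examines the whole series before deciding what to discard. Every optimal procedure spreads the discarded observations evenly in the logarithm of the distance to the change-point.
\end{abstract}

\section{Introduction}

Estimated change-points are usually the starting point of a further analysis. In a multivariate series, for instance, one compares two adjacent segments block by block, in order to attribute the change to some of the coordinates. The segments have been computed from the observations they contain, so a test designed for fixed samples may lose its level.

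\citet{Ouerfelli} give two remedies, both of which accept any two-sample test of level $\alpha_1$ and return a test of level $\alpha_0+\alpha_1$. Their grid-based test (GTST) requires a rejection for every plausible position of the segment boundaries. Their hold-out method runs one test, after giving up a detection set chosen in advance, such as the odd indices. They also point out that removing a confidence interval around each estimated change-point does not remove the selection bias. This suggests a quantitative question. If a procedure may look at all the data and discard whichever observations it likes, how many must it discard to bring the selection bias down to $\alpha_0$, and which ones?

Most work on inference after change-point detection corrects a particular statistic. Some methods condition on the selection event in a Gaussian model \citep{Hyun,Jewell}. Others calibrate a maximum over candidate locations \citep{Jia}, as \citet{Peng} do for attribution with rank statistics. These methods discard nothing, but they do not return samples to which an arbitrary test can be applied.

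Guarantees for arbitrary tests come from sample splitting \citep{Cox} or from stability of the selection \citep{Dwork,Zrnic}. \citet{Gui} choose the size of a pilot sample by a stopping rule. \citet{Banerjee} bounds the loss of coverage by the dependence between the selection and the inference data, and our measure of bias is of this kind. \citet{Impagliazzo} show that a random threshold makes a comparison reproducible up to an error $\alpha_0$ with about $\alpha_0^{-2}$ observations, and that this order is essentially necessary.

The closest results concern locating a change with few measurements \citep{Lan,Lu,Graf}, and in particular noisy binary search. For binary observations with known parameters, the optimal number of sequential queries is asymptotically $\log n$ divided by a channel capacity \citep{Horstein,Burnashev,BenOr,Gretta}. Our constant at $\alpha_0=0$ is the same, and our procedure uses this search. Query lower bounds, however, rely on the algorithm not seeing the observations it does not pay for. A selection rule sees all of them. It can indeed beat the query bound, by an unbounded factor when $\alpha_0$ decreases slowly.

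We determine the trade-off between bias and discarded observations, with its exact constant. Put $N=\min(n,\alpha_0^{-2})$. First, we construct a \emph{search-based hold-out} whose bias is at most $\alpha_0$ for every sequence of independent observations. It discards $(1+o(1))\log N/C(P,Q)$ observations per change-point, on any standard Borel space (Theorem~\ref{thm:upper}). A detection set fixed in advance loses at least of order $\sqrt n$. Second, we prove the matching lower bound for all selection rules (Theorem~\ref{thm:lower}), which is the main contribution. In particular, bias $n^{-1/2}$ costs as much as no bias at all, to first order. Third, we show where the discarded observations must lie (Corollary~\ref{cor:profile}), and that removing an interval around the change-point is exponentially more expensive (Theorem~\ref{thm:band}).

\paragraph{Outline.} Section~\ref{sec:back} defines selection rules, their loss and their bias. Section~\ref{sec:method} describes and analyses the procedure. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} lists what remains open. The lemmas are proved in the appendix.

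\section{Background}\label{sec:back}

\subsection{Definition of parameters}

Let $X=(X_t)_{t\in\ii{1,n}}$ be independent variables with values in a standard Borel space $\mathcal X$, and write $\mu=\bigotimes_t\mu_t$ for their law. Any such product law has a segmentation $0=\tau_0^\star<\dots<\tau^\star_{\kappa^\star}=n$, where $\mu_t=P_i$ on $\ii{\tau^\star_{i-1}+1,\tau^\star_i}$ and $P_i\ne P_{i+1}$. The \emph{true label} of an index $t$ in the $i$-th segment is $s_t^\star=i$.

Logarithms are natural. For two laws $P\ne Q$, let $R_\lambda=\lambda P+(1-\lambda)Q$ and define the capacity
\[
C(P,Q):=\max_{\lambda\in[0,1]}\bigl\{\lambda\,\KL(P\|R_\lambda)+(1-\lambda)\,\KL(Q\|R_\lambda)\bigr\}\in(0,\log2].
\]
The maximum is attained at some $\lambda\in(0,1)$. With $R=R_\lambda$, the densities $dP/dR$ and $dQ/dR$ are bounded, and the first-order condition reads
\begin{equation}\label{eq:cap}
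\KL(P\|R)=\KL(Q\|R)=C(P,Q).
\end{equation}
We write $C_i=C(P_i,P_{i+1})$.

\subsection{Selection rules and post hoc attribution}

A \emph{selection rule} is a measurable, possibly randomized, map from $X$ to a labelling $S\in\ii{0,n}^n$. The label $0$ means that the observation is discarded. We write $D=D(S)=\{t:S_t=0\}$ for the discarded set and $I=I(S)$ for its complement. The $i$-th selected segment is $I_i=\{t:S_t=i\}$, which need not be an interval. The \emph{loss} counts the observations that are discarded or put in a wrong segment:
\[
\Loss:=|\{t:S_t\ne s^\star_t\}|\ \ge\ |D|.
\]
Let $X'$ have law $\mu$ and be independent of $(X,S)$. The \emph{selection bias} of the rule at $\mu$ is
\[
\mathrm{bias}(\mu):=\TV\bigl(\mathrm{Law}(S,X_I),\ \mathrm{Law}(S,X'_I)\bigr).
\]
For $\alpha_0\in[0,1)$, the rule is \emph{$\alpha_0$-valid} if $\mathrm{bias}(\mu)\le\alpha_0$ for every product law $\mu$. The usual hold-out method is $0$-valid. The next lemma identifies the bias with the worst inflation of a level, up to a constant factor.

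\begin{lemma}\label{lem:level}
For each labelling $s$, let $T_s(X_{I(s)})\in[0,1]$ be a randomized test, and put $\beta(s)=\EE_\mu T_s(X_{I(s)})$. Then
\[
|\EE_\mu T_S(X_I)-\EE_\mu\beta(S)|\le\mathrm{bias}(\mu).
\]
Conversely, for each $\alpha_1\in(0,1)$ there are tests with $\beta\equiv\alpha_1$ and $\EE_\mu T_S(X_I)=\alpha_1+\min(\alpha_1,1-\alpha_1)\,\mathrm{bias}(\mu)$.
\end{lemma}
See Appendix~\ref{app:level} for the proof.

In the attribution problem, $Z_t=\phi(X_t)$ is a block of coordinates. The null hypothesis $H_0^\phi$ says that $Z_t$ has the same law in the true segments $i_0$ and $i_0+1$. Apply any level-$\alpha_1$ two-sample test to $Z_{I_{i_0}}$ and $Z_{I_{i_0+1}}$, accepting if a sample is empty. If the rule is $\alpha_0$-valid, Lemma~\ref{lem:level} gives
\begin{equation}\label{eq:level}
\PP_{H_0^\phi}(\text{reject})\le\alpha_0+\alpha_1+\PP(\exists t\in I:\ S_t\ne s_t^\star)\,\mathbf 1_{\kappa^\star>2}.
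\end{equation}
The last term accounts for contamination by other segments. It is absent when $\kappa^\star=2$, because all the $Z_t$ then have the same law.

\subsection{Asymptotic assumptions}

Validity is a finite-sample property. The loss will be evaluated in the following regime.

\begin{assumption}[Fixed, well-separated changes]\label{ass}
The integer $\kappa^\star\ge2$, the laws $P_1,\dots,P_{\kappa^\star}$ and a number $\Lambda\in(0,1/\kappa^\star)$ are fixed. The segmentation $\tau^\star$ belongs to the set $\mathcal T_n$ of segmentations into $\kappa^\star$ segments of length at least $\Lambda n$. As $n\to\infty$, $\alpha_0=\alpha_0(n)$ tends to $0$ at an arbitrary speed, and may equal $0$.
\end{assumption}

We set
\[
N:=\min(n,\alpha_0^{-2}),\qquad L_n^\star:=\sum_{i=1}^{\kappa^\star-1}\frac{\log N}{C_i}.
\]

\section{Method (search-based hold-out)}\label{sec:method}

\subsection{Method description}

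The procedure obtains information in two ways. It can \emph{spend} an observation, that is, read it and discard it. This creates no bias, even when the index is chosen adaptively. It can also compare an average of $m$ observations with a random threshold, and keep them. This device, taken from \citet{Impagliazzo}, creates a bias of order $m^{-1/2}$.

We use comparisons until the change-point is confined to a window of length about $\alpha_0^{-2}$. Inside that window we spend observations according to the scheme of \citet{Horstein}. As in \citet{BenOr} and \citet{Gretta}, this scheme only has to produce a short list of candidates, which a cruder search then resolves. The unknown laws are estimated from a small pilot sample.

The tuning parameters are
\[
k:=1+\lceil(\log N)^{1/8}\rceil,\qquad b:=k^6,\qquad g:=\lfloor n/(k+1)\rfloor,\qquad w:=(40k^2/\alpha_0)^2,
\]
with $w=\infty$ if $\alpha_0=0$. Identify $\mathcal X$ with a Borel subset of $[0,1)$. Let $\Pi_k$ be its partition by the dyadic intervals of length $2^{-\lfloor\log_2k\rfloor}$, which has at most $k$ cells. All histograms are taken on $\Pi_k$.

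The search for one change-point uses a histogram $\hat p$ from its left and a histogram $\hat q$ from its right. They determine two tools.

\emph{Probes.} Let $A$ be the union of the cells where $\hat p>\hat q$, and $\hat d=\hat p(A)-\hat q(A)=\TV(\hat p,\hat q)$. To \emph{probe} a set $\mathcal M$ of indices, draw a new threshold uniformly from $[\hat q(A)+\hat d/3,\ \hat p(A)-\hat d/3]$. The answer is \emph{early} if the frequency $|\mathcal M|^{-1}\sum_{t\in\mathcal M}\mathbf 1_A(X_t)$ exceeds the threshold, and \emph{late} otherwise.

\emph{Weights.} Let $(\lambda,u_-,u_+)$ attain
\begin{equation}\label{eq:Chat}
\widehat C:=\max\ \min\Bigl\{\int\log u_-\,d\hat p,\ \int\log u_+\,d\hat q\Bigr\}.
\end{equation}
The maximum is over $\lambda\in[0,1]$ and functions $u_\pm:\mathcal X\to[1/k,k]$ that are constant on cells and satisfy $\lambda u_-+(1-\lambda)u_+=1$. One of $u_\pm$ is bounded by $2$, so $\widehat C\le\log 2$. Put
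\[
\ell:=\bigl\lceil(1+k^{-1/2})(\log N)/\widehat C\bigr\rceil.
\]

Algorithm~\ref{algo} gives the procedure. Ties are broken in a fixed way. If an instruction cannot be executed (for instance if $b\ge g$, if $\widehat C=0$, or if no index is left), the procedure stops and discards everything.

\begin{algorithm}[tbp]
\caption{Search-based hold-out}\label{algo}
\textbf{Input:} series $(X_1,\dots,X_n)$, bias $\alpha_0$.\qquad\textbf{Output:} labelling $S$.
\begin{enumerate}
\item \emph{Pilot.} Draw $\zeta$ uniformly from $\ii{0,g-1}$ and spend the $k$ blocks $\zeta+jg+\ii{1,b}$, $0\le j<k$. A \emph{gap} is the set of indices strictly between two consecutive blocks. Flag a gap if the histograms $\hat p,\hat q$ of these two blocks satisfy $\hat d>1/k$. Run Steps 2--4 in each flagged gap $G$ in turn.

\item \emph{Coarse search, spending nothing.} Start from $J=G$. While $|J|>w$, let $J^-$ and $J^+$ be the first and the last $\lfloor|J|/3\rfloor$ indices of $J$, and probe the remaining middle part. Remove $J^-$ from $J$ if the answer is early, and $J^+$ if it is late.

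\item \emph{Horstein search.} Let $f_0$ be the uniform density on the real interval $[\min J-1,\max J]$. For $r=1,\dots,\ell$, let $y_r$ be the point of this interval such that $\int_{y_r}^\infty f_{r-1}=\lambda$. Spend the unspent index $t_r\in G$ closest to $y_r$, and set
\[
f_r(y)=f_{r-1}(y)\bigl(u_-(X_{t_r})\mathbf 1_{y>y_r}+u_+(X_{t_r})\mathbf 1_{y\le y_r}\bigr).
\]

\item \emph{Bisection.} List, in increasing order, the unspent indices of $G$ within distance $5\ell$ of some $y_r$. While the list has at least $3b$ entries, spend and probe its $b$ central entries. Keep in the list only the entries after them if the answer is early, and only those before them if it is late. Finally, spend the entries left in the list and call the first one $\hat\tau_G$.

\item Set $S_t=0$ if $t$ has been spent, and $S_t=1+|\{G\text{ flagged}:\hat\tau_G<t\}|$ otherwise.
\end{enumerate}
\end{algorithm}

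\subsection{Theoretical analysis}

Given $\mu$, define the \emph{ideal run} of Algorithm~\ref{algo} by replacing the frequency in each probe of Step 2 with its expectation $|\mathcal M|^{-1}\sum_{t\in\mathcal M}\mu_t(A)$. The data and the auxiliary random variables are the same as in the actual run. Let $S^\circ$ be its output.

\begin{lemma}\label{lem:couple}
For every $n$, every $\alpha_0\in[0,1)$ and every product law $\mu$, the following hold.
\begin{enumerate}
\item At any stage of the ideal run, conditionally on its past, the unspent observations are independent with laws $\mu_t$.
\item $\PP_\mu(S\ne S^\circ)\le\alpha_0/2$.
\end{enumerate}
\end{lemma}
See Appendix~\ref{app:couple} for the proof.

\begin{lemma}\label{lem:search}
Under Assumption~\ref{ass}, let $\varepsilon>0$. With probability tending to $1$, uniformly over $\tau^\star\in\mathcal T_n$, the ideal run discards at most $(1+\varepsilon)L_n^\star$ indices and gives every other index its true label.
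\end{lemma}
See Appendix~\ref{app:search} for the proof.

\begin{theorem}\label{thm:upper}
Algorithm~\ref{algo} is $\alpha_0$-valid for every $n$ and every $\alpha_0\in[0,1)$. Under Assumption~\ref{ass}, for every $\varepsilon>0$,
\[
\inf_{\tau^\star\in\mathcal T_n}\PP\bigl(S_t=s_t^\star\text{ for all }t\in I,\ \text{ and }\ \Loss\le(1+\varepsilon)L_n^\star\bigr)\longrightarrow1 .
\]
\end{theorem}

\begin{proof}
Write $I^\circ=I(S^\circ)$. By Lemma~\ref{lem:couple}(1), $(S^\circ,X_{I^\circ})$ and $(S^\circ,X'_{I^\circ})$ have the same law. By Lemma~\ref{lem:couple}(2), they are within total variation $\alpha_0/2$ of $(S,X_I)$ and $(S,X'_I)$ respectively. Hence $\mathrm{bias}(\mu)\le\alpha_0$. The second claim follows from Lemmas~\ref{lem:couple}(2) and~\ref{lem:search}, since $\alpha_0\to0$.
\end{proof}

\begin{remark}[Level and power of the attribution test]
By \eqref{eq:level}, with one change-point the attribution test has level $\alpha_0+\alpha_1$ for every $n$. With several, the contamination term tends to $0$ under Assumption~\ref{ass}. Lemma~\ref{lem:level} also controls the power of any two-sample test. Up to $o(1)$, it is an average of the powers obtained from the two true segments after deleting at most $(1+\varepsilon)L_n^\star$ observations at fixed positions.
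\end{remark}

\begin{remark}[Comparison with kernel localization bounds]
Let $\Delta_i$ be the maximum mean discrepancy between $P_i$ and $P_{i+1}$, for a kernel bounded by $M^2$. Then $\Delta_i\le2M\,\TV(P_i,P_{i+1})$, and Pinsker's inequality at $\lambda=1/2$ gives $C_i\ge\TV(P_i,P_{i+1})^2/2$. So the $i$-th change-point costs at most $(8+o(1))M^2\Delta_i^{-2}\log N$ observations, for all such kernels at once. The localization radius of \citet{Garreau}, used by \citet{Ouerfelli}, is $148\,\kappa^\star M^2(\min_i\Delta_i)^{-2}\log(en/\alpha_0)$.
\end{remark}

\section{Lower bounds}\label{sec:lower}

\subsection{Theoretical analysis for arbitrary rules}

For a rule that reads only what it discards, a change of the law of the data acts on $S$ through the likelihood ratio of the discarded observations. The key lemma says that this remains approximately true for every valid rule, whatever it reads.

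\begin{lemma}[Change of measure on the discarded set]\label{lem:com}
Consider an $\alpha_0$-valid rule and two product laws $\mu,\nu$ that agree outside $W\subseteq\ii{1,n}$. Let $f_t^\mu$ and $f_t^\nu=1-f_t^\mu$ be the densities of $\mu_t$ and $\nu_t$ with respect to $\mu_t+\nu_t$. Define, $\mu$-almost surely,
\[
\LR:=\prod_{t\in D\cap W}\frac{f_t^\mu(X_t)}{f_t^\nu(X_t)}\in(0,\infty].
\]
Let $L\ge1$ be an integer and $\mathcal A$ a set of labellings $s$ with $|D(s)\cap W|\le L$. For all $B>0$ and $p\ge2$,
\[
\PP_\mu(S\in\mathcal A,\ \LR\le B)\le B\,\PP_\nu(S\in\mathcal A)+\max(1,B)\,\rho,\qquad
\rho:=4e\,p^{3/2}(L+1)\,\alpha_0^{1-1/p}\sqrt{|W|}.
\]
\end{lemma}
See Appendix~\ref{app:com} for the proof.

The error term is multiplied by $B$, so a single application of the lemma cannot produce the full $\log N$. We therefore apply it over many short ranges of scales. Fix an integer $H\ge2$ and let $a=\lfloor N^{1/(H+3)}\rfloor$. The \emph{cells of level $j$} are the intervals $\ii{ua^j+1,(u+1)a^j}$, $u\ge0$. Let $V_{i,j}$ be the one that contains $\tau_i^\star$, and call $V_{i,j+1}\setminus V_{i,j}$ the \emph{$j$-th annulus} of $\tau_i^\star$.

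\begin{lemma}[Cost of one range of scales]\label{lem:scale}
Under Assumption~\ref{ass}, consider any sequence of $\alpha_0$-valid rules and draw $\tau^\star$ uniformly from $\mathcal T_n$. For all $i\in\ii{1,\kappa^\star-1}$, $j\in\ii{1,H-1}$ and $\eta\in(0,1)$,
\[
\PP\Bigl(\Loss\le\log^2N,\quad|D\cap(V_{i,j+1}\setminus V_{i,j})|\le(1-\eta)\frac{\log a}{C_i}\Bigr)\longrightarrow0 .
\]
\end{lemma}
See Appendix~\ref{app:scale} for the proof. It plants almost $a$ copies of the change, in different cells of level $j$, in a background with the law $R$ of \eqref{eq:cap}. A rule that discards too few points in the annulus would select each copy with probability much larger than $1/a$, which is impossible.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass}, consider any sequence of $\alpha_0$-valid rules, which may depend on $\kappa^\star$, $\Lambda$ and the laws $P_i$. If $\tau^\star$ is uniform on $\mathcal T_n$, then for every $\varepsilon>0$,
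\[
\PP\bigl(\Loss\le(1-\varepsilon)L_n^\star\bigr)\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
Since $a^H=o(n)$, the annuli indexed by $i\in\ii{1,\kappa^\star-1}$ and $j\in\ii{1,H-1}$ are pairwise disjoint for large $n$. Their number is fixed. By Lemma~\ref{lem:scale}, with probability tending to $1$, either $\Loss>\log^2N\ge L_n^\star$, or
\[
\Loss\ge|D|\ge(H-1)(1-\eta)\sum_i\frac{\log a}{C_i}=(1-\eta+o(1))\,\frac{H-1}{H+3}\,L_n^\star .
\]
It remains to take $\eta$ small and $H$ large.
\end{proof}

\begin{corollary}[Location of the discarded observations]\label{cor:profile}
In the setting of Theorem~\ref{thm:lower}, suppose that $\Loss/L_n^\star\to1$ in probability. Then, for every $i$ and every $\gamma\in(0,1)$,
\[
\frac{|\{t\in D:|t-\tau_i^\star|\le N^\gamma\}|}{\log N}\longrightarrow\frac{\gamma}{C_i}\qquad\text{in probability.}
\]
\end{corollary}

\begin{proof}
The ball of radius $N^\gamma$ around $\tau_i^\star$ contains its $j$-th annulus when $j+1\le\gamma(H+3)$. When $j\ge\gamma(H+3)+1$, we have $N^\gamma=o(a^j)$, so the ball lies inside $V_{i,j}$ with probability tending to $1$. Thus the ball contains at least $\gamma H-2$ of the $H-1$ annuli of $\tau_i^\star$. It misses at least $(1-\gamma)H-5$ of them, and all the annuli of the other change-points. Lemma~\ref{lem:scale} now bounds from below the numbers of discarded indices inside and outside the ball. Letting $H\to\infty$ and $\eta\to0$, these bounds become $\gamma\log N/C_i$ and $L_n^\star-\gamma\log N/C_i$, up to $o_\PP(\log N)$. Both are attained, because $|D|\le(1+o_\PP(1))L_n^\star$.
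\end{proof}

\subsection{Benchmark procedures}

In the rest of this section $\kappa^\star=2$, and $\mu^\sigma$ denotes the law of the series when the change-point is $\sigma$.

\paragraph{Fixed detection sets.} Suppose that a fixed set of $n_{\det}$ indices is discarded and that $S$ depends only on these observations. There are two admissible change-points at distance of order $n/(n_{\det}+1)$ with no detection index between them, unless $n_{\det}$ is already of order $n$. They give $S$ the same law. For one of them, the loss is at least half their distance with probability at least $1/2$. The loss is also at least $n_{\det}$, so its worst case is at least of order $\sqrt n$.

\paragraph{Removing an interval.} Another natural rule discards a neighbourhood of the estimated change-point. No choice of estimator makes this rule both valid and cheap.

\begin{theorem}\label{thm:band}
Let $r\ge0$ be an integer, and let $\sigma$ and $\sigma'=\sigma+2r+2$ belong to $\ii{1,n-1}$. Consider an $\alpha_0$-valid rule with $\alpha_0\le e^{-2}$. Suppose that, under each of $\mu^\sigma$ and $\mu^{\sigma'}$, with probability at least $3/4$, every index at distance more than $r$ from the change-point receives its true label. Then $\alpha_0>0$ and
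\[
r+1\ \ge\ \frac{1}{(32e^2)^2\,\alpha_0^2\,\log^3(1/\alpha_0)} .
\]
\end{theorem}

\begin{proof}
Let $\mathcal A$ and $\mathcal A'$ be the two sets of labellings in the hypothesis. They are disjoint, because they give different labels to $t_0=\sigma+r+1$. Put $\nu_t=\mu_t^\sigma$ for $t\le t_0$ and $\nu_t=\mu_t^{\sigma'}$ for $t>t_0$. Then $\nu$ differs from $\mu^\sigma$ only on $\ii{t_0+1,\sigma'}$, where labellings in $\mathcal A$ discard nothing. It differs from $\mu^{\sigma'}$ only on $\ii{\sigma+1,t_0}$, where labellings in $\mathcal A'$ discard nothing. Two applications of Lemma~\ref{lem:com}, with $L=B=1$ and $|W|=r+1$, give $3/2\le1+2\rho$. So $\rho\ge1/4$, which forces $\alpha_0>0$. The bound follows by taking $p=\log(1/\alpha_0)$.
\end{proof}

\subsection{Weaker validity requirements}

Validity as defined above protects every test under every product law. The next result, proved in Appendix~\ref{app:weak}, relaxes this in two ways. In both cases the loss remains logarithmic, although we do not obtain the sharp constant.

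\begin{theorem}\label{thm:weak}
Let $\kappa^\star=2$, fix $\Lambda\in(0,1/2)$, and draw the change-point uniformly from $\mathcal T_n$.
\begin{enumerate}
\item \emph{Known model.} Suppose that $e^{-c}\le dP_1/dP_2\le e^c$, and require $\mathrm{bias}(\mu^\sigma)\le\alpha_0$ only for $\sigma\in\mathcal T_n$. For every integer $L\ge0$,
\[
\PP(\Loss\le L)\le(2L+1)\,e^{cL}\bigl(|\mathcal T_n|^{-1}+2e^c\alpha_0\bigr).
\]
For $L=\lfloor(\log N)/(3c)\rfloor$, this tends to $0$ as $N\to\infty$.
\item \emph{One test.} Let $\mathcal X=\{0,1\}$, and let $\mathsf p$ be the two-sided p-value of Fisher's exact test applied to $X_{I_1}$ and $X_{I_2}$. Require only that $\PP(\mathsf p\le u)\le u$ for all $u>0$ whenever the $X_t$ are i.i.d. Draw the means of $P_1$ and $P_2$ uniformly from $[0.2,0.3]$ and $[0.7,0.8]$, independently of each other and of the change-point. Then
\[
\PP\Bigl(\Loss\le\frac{\log n}{8\log(20/\Lambda)}\Bigr)\longrightarrow0 .
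\]
\end{enumerate}
\end{theorem}

\begin{remark}[Scope of the lower bounds]
These bounds concern procedures that pass selected samples to an unmodified test. They do not restrict GTST, which combines several tests, or methods that recalibrate a given statistic. The second part of Theorem~\ref{thm:weak} expresses, as a number of observations, the correction that a maximally selected statistic needs in its far tail \citep{Miller}.
\end{remark}

\section{Conclusion}\label{sec:concl}

Bringing the selection bias of a segmentation down to $\alpha_0$ costs $\log\min(n,\alpha_0^{-2})/C(P,Q)$ observations per change-point, to first order. Locating the change to within about $\alpha_0^{-2}$ is free, and each further factor $e$ in precision costs $1/C(P,Q)$ observations. Knowing the distributions or the number of change-points does not reduce this cost.

The bounds on the loss are asymptotic, and the tuning of Algorithm~\ref{algo} was chosen for the proofs. We have not studied its behaviour at moderate sample sizes. It remains to treat changes that shrink with $n$, segments of length $o(n)$ and dependent observations. The sharp constant when validity is required only within a known model is also open.

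\appendix
\section{Proofs of the Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem:level}}\label{app:level}

Since $X'$ is independent of $S$, we have $\EE T_S(X'_I)=\EE\beta(S)$, which gives the inequality. For the converse, take a set $\mathcal E$ with $\PP((S,X_I)\in\mathcal E)-\PP((S,X_I')\in\mathcal E)=\mathrm{bias}(\mu)$. The tests
\[
T_s(x)=\alpha_1+\min(\alpha_1,1-\alpha_1)\bigl\{\mathbf 1_{\mathcal E}(s,x)-\PP\bigl((s,X_{I(s)})\in\mathcal E\bigr)\bigr\}
\]
take values in $[0,1]$ and have the stated properties.\qed

\subsection{Proof of Lemma~\ref{lem:couple}}\label{app:couple}

The ideal run reads only observations that it spends. The next index to be spent is determined by the auxiliary variables drawn so far and the values already read. Revealing one of several independent variables leaves the joint law of the others unchanged, so (1) follows by induction.

The two runs coincide unless, in some probe of Step 2 of the ideal run, the threshold falls between the frequency and its expectation. When such a probe is made, no index of the current gap has been spent. By (1), the frequency has conditional standard deviation at most $1/(2\sqrt{|\mathcal M|})$. The threshold is independent of it and has density $3/\hat d\le3k$. The conditional probability of a disagreement is therefore at most $3k/(2\sqrt{|\mathcal M|})$.

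At each probe, $|\mathcal M|\ge|J|/3$ and $|J|>w\ge8$. The probe then multiplies $|J|$ by at most $3/4$. Summing backwards from the last probe of a gap,
\[
\sum|\mathcal M|^{-1/2}\le\sqrt{3/w}\,\sum_{r\ge0}(3/4)^{r/2}\le13/\sqrt w .
\]
There are fewer than $k$ gaps, so $\PP(S\ne S^\circ)\le20k^2/\sqrt w=\alpha_0/2$. If $\alpha_0=0$, Step 2 makes no probe.\qed

\subsection{Proof of Lemma~\ref{lem:search}}\label{app:search}

We have $k\to\infty$, $k^8\sim\log N$ and $N\le n$. All estimates below hold for large $n$, uniformly in $\tau^\star$. Write $P^{[k]}$ for the restriction of a law $P$ to $\Pi_k$. The partitions are nested and generate the Borel sets. By martingale convergence, $\TV(P^{[k]},Q^{[k]})\to\TV(P,Q)$, and $\KL(P^{[k]}\|R^{[k]})\to\KL(P\|R)$ whenever $dP/dR$ is bounded.

\medskip\noindent\textbf{(1) The pilot.}
Because of the shift $\zeta$, some change-point lies within distance $\log^2N$ of a block with probability $O((b+\log^2N)/g)=o(1)$. Otherwise each block is an i.i.d.\ sample from some $P_i$. The expected total variation between its histogram and $P_i^{[k]}$ is then at most $\frac12\sqrt{k/b}$. By Markov's inequality and a union bound, all $k$ errors are at most $1/(2k)$, except with probability $k^{-1/2}$. We condition on a pilot for which neither exception occurs.

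Since $g=o(n)$, each change-point lies in a gap, and no gap contains two. A gap with no change-point has $\hat d\le1/k$ and is not flagged. The gap containing $\tau_i^\star$ has $\hat d=\TV(P_i,P_{i+1})+o(1)$ and is flagged. Fix this gap $G$, and write $\tau=\tau_i^\star$, $P=P_i$, $Q=P_{i+1}$.

Let $R$ be as in \eqref{eq:cap}. Put $v_-=P^{[k]}/R^{[k]}$ and $v_+=Q^{[k]}/R^{[k]}$, with $v_\pm=1$ on $R$-null cells. For large $k$, the functions $(1-1/k)v_\pm+1/k$ are admissible in \eqref{eq:Chat}, with the weight $\lambda$ that defines $R$. For any admissible $u_\pm$, the bound $|\log u_\pm|\le\log k$ gives
\begin{equation}\label{eq:plug}
\Bigl|\int\log u_-\,d(\hat p-P)\Bigr|\le\frac{\log k}k,\qquad
\Bigl|\int\log u_+\,d(\hat q-Q)\Bigr|\le\frac{\log k}k .
\end{equation}
Consequently
\[
\widehat C\ge\min\bigl\{\KL(P^{[k]}\|R^{[k]}),\KL(Q^{[k]}\|R^{[k]})\bigr\}+\log(1-1/k)-\frac{\log k}k=C_i-o(1).
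\]
Thus $\log N\le\ell\le(1+o(1))(\log N)/C_i$. In particular $|G|/\ell\to\infty$, every index within distance $3\ell$ of $\tau$ belongs to $G$, and all instructions can be executed.

\medskip\noindent\textbf{(2) The coarse search.}
Call a probe \emph{wrong} if it answers early although $\min\mathcal M>\tau$, or late although $\max\mathcal M\le\tau$. Every threshold lies in $[Q(A)+c_0,P(A)-c_0]$, where $c_0=\TV(P,Q)/4$. So no probe of Step 2 is wrong in the ideal run, and $\tau$ remains in $J$. At the end of Step 2,
\[
|J|\le\min(n,w)\le1600k^4N .
\]

\noindent\textbf{(3) The Horstein search.}
We show that, with probability tending to $1$, some $y_r$ is within distance $2\ell$ of $\tau$. Each $f_r$ is a probability density, because $\lambda u_-+(1-\lambda)u_+=1$. Moreover $|t_r-y_r|\le\ell$, since fewer than $\ell$ indices of $G$ are spent before $t_r$. Put $\xi_r=\log u_-(X_{t_r})$ if $t_r\le\tau$, and $\xi_r=\log u_+(X_{t_r})$ otherwise.

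Suppose that $|y_r-\tau|>2\ell$ for all $r$. Then $y_r$ and $t_r$ always lie on the same side of $[\tau-1,\tau]$. On this interval $f_\ell$ equals $|J|^{-1}\exp(\sum_r\xi_r)$, and this value cannot exceed $1$. Hence
\begin{equation}\label{eq:drift}
\sum_{r=1}^\ell\xi_r\le\log N+\log(1600k^4).
\end{equation}
On the other hand, by Lemma~\ref{lem:couple}(1) and \eqref{eq:plug}, the conditional mean of $\xi_r$ given the past is at least $\widehat C-(\log k)/k$. The sum of these means is at least $(1+\frac12k^{-1/2})\log N$. So \eqref{eq:drift} requires the associated martingale to be below $-\frac14k^{-1/2}\log N$. Its variance is at most $\ell\log^2k$. By Chebyshev's inequality, this has probability $O(k\log^2k/\log N)=o(1)$.

\medskip\noindent\textbf{(4) The bisection.}
The initial list has at most $11\ell^2$ entries, and each probe at least halves it. Step 4 thus makes $O(\log k)$ probes and spends $O(b\log k)=o(\log N)$ indices. Each probe uses $b$ previously unspent observations, so it is wrong with conditional probability at most $1/(4bc_0^2)$. With probability tending to $1$, none is wrong. Assume this, together with the conclusion of (3).

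Let $\Gamma=\ii{\min(\tau,\hat\tau_G)+1,\max(\tau,\hat\tau_G)}$, the set of indices that $\tau$ and $\hat\tau_G$ put on different sides. We check that all of $\Gamma$ is spent. An unspent entry dropped after an early answer is smaller than both $\tau$ and $\hat\tau_G$. One dropped after a late answer is larger than both. So every entry of the initial list that lies in $\Gamma$ is spent.

An index within distance $3\ell$ of $\tau$ is within distance $5\ell$ of some $y_r$. It is therefore spent in Step 3 or belongs to the initial list. It follows that every index of $\Gamma$ within distance $3\ell$ of $\tau$ is spent. Fewer than $2\ell$ indices of $G$ are spent in all. Hence $|\Gamma|<3\ell$, and $\Gamma$ is entirely spent.

Applying this to the $\kappa^\star-1$ flagged gaps, every unspent index gets its true label. The number of spent indices is at most $kb+\sum_i(1+o(1))(\log N)/C_i$, and $kb=k^7=o(\log N)$.\qed

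\subsection{Proof of Lemma~\ref{lem:com}}\label{app:com}

We use the following inequality \citep[Theorem~2.1]{Rio}: for independent centred variables $\xi_t$ and $p\ge2$,
\begin{equation}\label{eq:rio}
\Bigl\|\sum_t\xi_t\Bigr\|_p^2\le(p-1)\sum_t\|\xi_t\|_p^2 .
\end{equation}

\noindent\textbf{(1) Retained scores are nearly uncorrelated with the discarded data.}
Let $X$ have any product law. For $t\in W$, let $\xi_t=\xi_t(X_t)$ be centred, with $\|\xi_t\|_p\le v$. Let $h=h(S,X_{D\cap W})$ satisfy $|h|\le1$ and vanish when $|D\cap W|>L$. We claim that
\begin{equation}\label{eq:score}
\Bigl|\EE\Bigl[h\sum_{t\in W\setminus D}\xi_t\Bigr]\Bigr|\le2e(L+1)\,\alpha_0^{1-1/p}\sqrt{p|W|}\;v .
\end{equation}
The definition of the bias does not involve the discarded values, on which $h$ depends. We deal with this by freezing most of the observations.

Independently of $(X,S)$, form $F\subseteq W$ by including each index independently with probability $\omega=L/(L+1)$. Put
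\[
\tilde h=h\,\omega^{-|D\cap W|}\,\mathbf 1_{D\cap W\subseteq F},\qquad\Xi=\sum_{t\in W\setminus F}\xi_t .
\]
Then $|\tilde h|\le\omega^{-L}\le e$. Given $S$, the event $\{D\cap W\subseteq F,\ t\notin F\}$ has probability $\omega^{|D\cap W|}/(L+1)$ if $t\in W\setminus D$, and probability $0$ if $t\in W\cap D$. The expectation in \eqref{eq:score} therefore equals $(L+1)\,\EE[\tilde h\,\Xi]$.

Now condition on $(F,X_F)$. The law of $X$ is again a product law, with point masses on $F$, so the bias of the rule is at most $\alpha_0$. Under this law $\tilde h$ is a function of $S$ alone. When $\tilde h\ne0$ we have $W\setminus F\subseteq I$, so $\tilde h\,\Xi$ is a function of $(S,X_I)$. The same function of $(S,X_I')$ is $\tilde h\,\Xi'$, where $\Xi'$ is a copy of $\Xi$ independent of $S$, and it has mean zero. The two variables can be coupled so that they differ with probability at most $\alpha_0$. By H\"older's inequality and \eqref{eq:rio}, with norms taken under the conditional law,
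\[
\bigl|\EE[\tilde h\,\Xi\mid F,X_F]\bigr|\le\alpha_0^{1-1/p}\bigl(\|\tilde h\,\Xi\|_p+\|\tilde h\,\Xi'\|_p\bigr)\le2e\,\alpha_0^{1-1/p}\sqrt{p|W|}\;v .
\]
This proves \eqref{eq:score}.

\medskip\noindent\textbf{(2) Interpolation.}
We differentiate along a path of laws, as in the lower bound of \citet{Impagliazzo}, but move only the retained coordinates. Let $K(s\mid x)$ be the probability that the rule returns $s$ on input $x$. Put $\pi=\bigotimes_t(\mu_t+\nu_t)$ and $f_t^\theta=(1-\theta)f_t^\mu+\theta f_t^\nu$. Let $\chi(s,x)$ be the indicator that $s\in\mathcal A$ and
\[
\prod_{t\in D(s)\cap W}f_t^\mu(x_t)\le B\prod_{t\in D(s)\cap W}f_t^\nu(x_t).
\]
Consider the polynomial
\[
\Phi(\theta)=\sum_s\int\chi(s,x)K(s\mid x)\prod_{t\in D(s)\cap W}f_t^\mu(x_t)\prod_{t\notin D(s)\cap W}f_t^\theta(x_t)\,d\pi(x).
\]
It satisfies $\Phi(0)=\PP_\mu(S\in\mathcal A,\LR\le B)$ and $\Phi(1)\le B\,\PP_\nu(S\in\mathcal A)$. For $0<\theta<1$, let $\EE_\theta$ refer to the product law with densities $f_t^\theta>0$. Since $f_t^\mu=f_t^\nu$ outside $W$,
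\[
\Phi'(\theta)=\EE_\theta\Bigl[h_\theta\sum_{t\in W\setminus D}\xi_t\Bigr],\qquad
h_\theta=\chi(S,X)\prod_{t\in D\cap W}\frac{f_t^\mu}{f_t^\theta}(X_t),\qquad
\xi_t=\frac{f_t^\nu-f_t^\mu}{f_t^\theta}(X_t).
\]
The function $h_\theta$ depends only on $(S,X_{D\cap W})$. The inequality $f_t^\theta\ge(f_t^\mu)^{1-\theta}(f_t^\nu)^\theta$ gives $0\le h_\theta\le B^\theta\le\max(1,B)$. Each $\xi_t$ is centred and lies in $[-1/(1-\theta),1/\theta]$, so
\[
\EE_\theta|\xi_t|^p=\int|f_t^\nu-f_t^\mu|\,|\xi_t|^{p-1}\,d(\mu_t+\nu_t)\le\theta^{1-p}+(1-\theta)^{1-p}.
\]
We can thus apply \eqref{eq:score} to $h_\theta/\max(1,B)$, with $v=\theta^{1/p-1}+(1-\theta)^{1/p-1}$. The integral of $v$ over $(0,1)$ is $2p$. Hence $|\Phi(1)-\Phi(0)|\le\max(1,B)\,\rho$.\qed

\subsection{Proof of Lemma~\ref{lem:scale}}\label{app:scale}

Write $P=P_i$, $Q=P_{i+1}$, $C=C_i$ and $L=\lceil\log^2N\rceil$, and take $R$ from \eqref{eq:cap}. We apply Lemma~\ref{lem:com} with $p=2(H+3)$ and $|W|\le a^H$, and let $\rho$ be its error term for $|W|=a^H$. Since $\alpha_0\le N^{-1/2}$,
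\begin{equation}\label{eq:rho}
a\rho=O\Bigl(L\,N^{-\frac12+\frac1{2p}+\frac{H+2}{2(H+3)}}\Bigr)=O\bigl(L\,N^{-1/(4(H+3))}\bigr)\longrightarrow0 .
\end{equation}

\noindent\textbf{(1) Reduction to one cell.}
The excesses of the segment lengths over $\lceil\Lambda n\rceil$ are uniform on a discrete simplex whose side is of order $n$. With probability tending to $1$, they all exceed $a^H=o(n)$. In that case, every point of $V:=V_{i,j+1}$ is an admissible position for $\tau_i^\star$, given the other change-points. We condition on the other change-points and on a cell $V$ with this last property. Then $\tau_i^\star$ is uniform on $V$. The bounds below do not depend on the conditioning.

For $\sigma\in V$, let $\mu^\sigma$ and $s^\sigma$ be the law and the true labelling when $\tau_i^\star=\sigma$. The laws $\mu^\sigma$ agree outside $V$, and the Hamming distance between $s^\sigma$ and $s^{\sigma'}$ is $|\sigma-\sigma'|$. Let $W^\sigma$ be $V$ minus the cell of level $j$ containing $\sigma$. Let $\mathcal B^\sigma$ be the set of labellings $s$ within Hamming distance $L$ of $s^\sigma$ such that
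\[
|D(s)\cap W^\sigma|\le(1-\eta)(\log a)/C .
\]
These labellings satisfy $|D(s)|\le L$. We must show that $\bar q:=|V|^{-1}\sum_{\sigma\in V}\PP_{\mu^\sigma}(S\in\mathcal B^\sigma)$ tends to $0$.

\medskip\noindent\textbf{(2) The discarded observations carry little evidence against $R$.}
Put $Y^\sigma=\prod_{t\in D\cap W^\sigma}(d\mu_t^\sigma/dR)(X_t)$ and $B=a^{1-\eta^2/2}$. The rule may choose $D$ after seeing the data, so the law of large numbers does not apply to $\log Y^\sigma$. We use Lemma~\ref{lem:com} instead.

The densities $dP/dR$ and $dQ/dR$ are bounded, and \eqref{eq:cap} holds. Differentiating at $u=0$ shows that, for some fixed $u>0$, both $\int(dP/dR)^u\,dP$ and $\int(dQ/dR)^u\,dQ$ are at most $e^{u(1+\eta)C}$. Let $\nu'$ equal $\mu^\sigma$ outside $W^\sigma$. For $t\in W^\sigma$, let $\nu'_t$ be proportional to $(d\mu_t^\sigma/dR)^u\,\mu_t^\sigma$. On the event $\{S\in\mathcal B^\sigma,\ Y^\sigma>B\}$, the ratio $\LR$ of $\mu^\sigma$ to $\nu'$ is at most
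\[
(Y^\sigma)^{-u}\,e^{u(1+\eta)C|D\cap W^\sigma|}\le B^{-u}a^{u(1-\eta^2)}=a^{-u\eta^2/2}.
\]
By Lemma~\ref{lem:com},
\begin{equation}\label{eq:typical}
\PP_{\mu^\sigma}(S\in\mathcal B^\sigma,\ Y^\sigma>B)\le a^{-u\eta^2/2}+\rho .
\end{equation}

\noindent\textbf{(3) Planting many change-points.}
Let $m=\lfloor a/L^2\rfloor$. Draw $U_1,\dots,U_m$ uniformly without replacement from the $a$ cells of level $j$ in $V$, and draw $\sigma_r$ uniformly from $U_r$. Each $\sigma_r$ is uniform on $V$. Define a product law $\nu$ by
\[
\nu_t=\begin{cases}
\mu_t^{\sigma_r}&\text{if }t\in U_r,\\
R&\text{if }t\in V\setminus(U_1\cup\dots\cup U_m),\\
\mu_t^{\sigma_1}&\text{if }t\notin V.
\end{cases}
\]
For every $r$, it agrees with $\mu^{\sigma_r}$ outside $W^{\sigma_r}=V\setminus U_r$.

If $\sigma_r$ is within distance $2L$ of the complement of $U_r$, set $\mathcal A_r=\emptyset$. This has probability at most $4L/a$. Otherwise let $\mathcal A_r$ consist of the labellings in $\mathcal B^{\sigma_r}$ that discard no index of the cells $U_{r'}$, $r'\ne r$. The sets $\mathcal A_r$ are pairwise disjoint, by the triangle inequality for the Hamming distance.

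Given $\sigma_r$, a fixed index of $W^{\sigma_r}$ lies in one of the other drawn cells with probability $(m-1)/(a-1)\le L^{-2}$. So a fixed labelling in $\mathcal B^{\sigma_r}$ discards an index of these cells with probability at most $1/L$. Writing $\mathbf E$ for the average over the draws, and using \eqref{eq:typical}, we obtain for each $r$
\begin{equation}\label{eq:qbar}
\bar q\le\mathbf E\,\PP_{\mu^{\sigma_r}}(S\in\mathcal A_r,\ Y^{\sigma_r}\le B)+\frac{4L}a+\frac1L+a^{-u\eta^2/2}+\rho .
\end{equation}

\noindent\textbf{(4) Counting.}
We conclude as in the strong converse of channel coding \citep{Wolfowitz}. Fix the draws. When $S\in\mathcal A_r$, we have $\nu_t=R$ for all $t\in D\cap W^{\sigma_r}$. The ratio $\LR$ of $\mu^{\sigma_r}$ to $\nu$ then equals $Y^{\sigma_r}$, and Lemma~\ref{lem:com} gives
\[
\PP_{\mu^{\sigma_r}}(S\in\mathcal A_r,\ Y^{\sigma_r}\le B)\le B\,\PP_\nu(S\in\mathcal A_r)+B\rho .
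\]
Since $\sum_r\PP_\nu(S\in\mathcal A_r)\le1$, averaging \eqref{eq:qbar} over $r$ yields
\[
\bar q\le\frac Bm+(a+1)\rho+\frac{4L}a+\frac1L+a^{-u\eta^2/2}.
\]
Here $B/m=O(L^2a^{-\eta^2/2})$ and $L=O(\log^2a)$. With \eqref{eq:rho}, every term tends to $0$.\qed

\section{Additional proofs}\label{app:weak}

We prove Theorem~\ref{thm:weak}. Let $s^\sigma$ be the true labelling when the change-point is $\sigma$. Both parts use the fact that a labelling is within Hamming distance $L$ of at most $2L+1$ of the $s^\sigma$.

\subsection{Known model}

Put $m_\sigma(s)=\PP_{\mu^\sigma}(S=s)$ and $\varrho=dP_1/dP_2$. If $t-1$ and $t$ belong to $\mathcal T_n$, then $m_t(s)=\EE_{\mu^{t-1}}[\mathbf 1_{S=s}\,\varrho(X_t)]$. So $m_t(s)$ and $m_{t-1}(s)$ are within a factor $e^c$ of each other.

Let $\epsilon_t(s)=|m_t(s)-m_{t-1}(s)|\,\mathbf 1_{t\notin D(s)}$. For suitable signs $\varsigma(s)$,
\[
\sum_s\epsilon_t(s)=\EE_{\mu^{t-1}}\bigl[\varsigma(S)\,\mathbf 1_{t\in I}\,(\varrho(X_t)-1)\bigr]\le2e^c\alpha_0 .
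\]
Indeed, the integrand is a function of $(S,X_I)$ bounded by $e^c$, and it has mean zero at $(S,X_I')$.

Fix $\sigma_0\in\mathcal T_n$, and move the change-point from $\sigma$ to $\sigma_0$ one step at a time. Use the factor $e^c$ when the index crossed is in $D(s)$, and the additive term $\epsilon_t(s)$ otherwise. This gives
\[
m_\sigma(s)\le e^{c|D(s)|}\Bigl(m_{\sigma_0}(s)+\sum_t\epsilon_t(s)\Bigr).
\]
Now sum over the pairs $(\sigma,s)$ with $s$ within distance $L$ of $s^\sigma$. For these pairs $|D(s)|\le L$, so
\[
\sum_{\sigma\in\mathcal T_n}\PP_{\mu^\sigma}(\Loss\le L)\le(2L+1)e^{cL}\bigl(1+2e^c\alpha_0|\mathcal T_n|\bigr).
\]
The last claim follows because $|\mathcal T_n|^{-1}+\alpha_0=O(N^{-1/2})$.\qed

\subsection{One test}

Let $L=\lfloor(\log n)/(8\log(20/\Lambda))\rfloor$ and take $n$ large. The constants $c_1,c_2,c_3>0$ depend only on $\Lambda$. For a $2\times2$ table, let $\mathsf h$ be its hypergeometric probability given its margins. Fisher's p-value is the sum of the probabilities not exceeding $\mathsf h$, over the tables with the same margins. Thus $\mathsf p\ge2^{-n}$, and the hypothesis implies that, under every i.i.d.\ law,
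\begin{equation}\label{eq:invp}
\EE[1/\mathsf p]\le1+n\log2 .
\end{equation}

Let $\mathsf h_\sigma$ and $\mathsf h_S$ be the probabilities of the tables defined by $s^\sigma$ and by $(I_1,I_2)$. Let $\mathcal G_\sigma$ be the event that the frequency of ones lies in $[0.1,0.4]$ up to $\sigma$ and in $[0.6,0.9]$ afterwards. For the true change-point, its probability tends to $1$. On $\mathcal G_\sigma$, all four entries of the table of $s^\sigma$ are at least $\Lambda n/10$. Moreover, the frequency up to $\sigma$ is at least $0.2\Lambda$ below the overall frequency. The bound of \citet{Hoeffding} for sampling without replacement gives $\mathsf h_\sigma\le\exp(-2\sigma(0.2\Lambda)^2)\le e^{-c_1n}$.

Suppose also that $S$ is within distance $L$ of $s^\sigma$. Its table is obtained by at most $L$ removals of an observation, followed by at most $L$ insertions. A removal multiplies $\mathsf h$ by $(\text{total}\times\text{entry})/(\text{row sum}\times\text{column sum})$, and an insertion is the reverse operation. All these numbers stay in $[\Lambda n/20,n]$. Hence
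\[
\mathsf h_S\le(20/\Lambda)^{4L}\mathsf h_\sigma\le\sqrt n\,\mathsf h_\sigma\le e^{-c_1n/2}.
\]
The hypergeometric probabilities form a log-concave sequence of at most $n+1$ terms, whose maximum is at least $1/(n+1)$. Going away from the mode, once a term is at most $\mathsf h_S$, all further ratios of consecutive terms are at most $((n+1)e^{-c_1n/2})^{1/n}\le e^{-c_1/4}$. Summing the two geometric tails gives
\begin{equation}\label{eq:ph}
\mathsf p\le c_2\,\mathsf h_S\le c_2\sqrt n\,\mathsf h_\sigma .
\end{equation}

Let $\overline\PP_0$ be the law of an i.i.d.\ Bernoulli series whose mean is uniform on $[0,1]$. Let $\overline\PP_\sigma$ be the law with a change at $\sigma$ and two independent means uniform on $[0,1]$. The beta integral gives
\[
\frac{d\overline\PP_\sigma}{d\overline\PP_0}=\frac{n+1}{(\sigma+1)(n-\sigma+1)\,\mathsf h_\sigma}\le\frac2{\Lambda^2n\,\mathsf h_\sigma}.
\]
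The law of the two means in the theorem has density at most $100$ on $[0,1]^2$. Using \eqref{eq:ph}, summing over $\sigma$, and then using \eqref{eq:invp}, we get
\[
\PP(\Loss\le L,\ \mathcal G_{\tau_1^\star})\le\frac{100}{|\mathcal T_n|}\cdot\frac{2c_2\sqrt n}{\Lambda^2n}\,(2L+1)\,\overline\EE_0[1/\mathsf p]\le\frac{c_3\log n}{\sqrt n}.
\]
This tends to $0$.\qed

\end{document}
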